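\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\Gs}{\mathcal{G}_s}
\newcommand{\Gf}{\mathcal{G}_f}
\newcommand{\gm}{\gamma_{max}}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\lag}{\mathrm{lag}}
\newcommand{\R}{\mathbb{R}}

\title{Identifiability of Direct Effects from Summary Causal Graphs\\ beyond Common Adjustment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A summary causal graph records which time series influence one another, but not at which lags. For linear dynamic models without hidden confounding, Ferreira and Assaad determined when one adjustment set recovers a direct effect in all models with a given summary graph. However, the effect is often determined by the data when no such set exists. This paper gives a necessary and sufficient graphical condition, for every summary graph and every lag, under which the autocovariances determine a direct effect uniquely and continuously for almost all coefficients, with no faithfulness restriction on competing models. The only obstructions are certain cycles along which parent sets are nested, and they can be detected in cubic time. Almost all summary graphs are free of them, while almost none admit a common adjustment set. We also settle the complexity of identifiability for \emph{all} coefficients, which is the notion that Ferreira and Assaad define: it is $\forall\R$-complete, so no polynomial-time criterion characterizes it unless $\mathrm{P}=\mathrm{NP}$.
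\end{abstract}

\section{Introduction}

In a linear structural causal model (SCM), the direct effect of one variable on another is a structural coefficient. When the causal graph is known and acyclic and nothing is hidden, a regression recovers it \citep{Pearl}. For time series, the relevant graph is the full-time causal graph (FTCG), which specifies the lag of every influence. Often only the summary causal graph (SCG) is known. It has one vertex per series, forgets the lags, and may have cycles.

\citet{Assaad23} identified direct effects when the only cycles of the SCG are self-loops. \citet[Theorem~1]{FA} treated arbitrary SCGs. Their theorem is stated as a characterization of identifiability from the distribution, but its negative half proves something weaker, namely that no adjustment set is valid in all compatible FTCGs at once. The two statements are not equivalent (Example~\ref{ex:instrument} below). Subsequent work has addressed total effects \citep{Assaad24}, nonparametric direct effects, with necessity again limited to adjustment \citep{FA2}, and latent confounding in SCGs without feedback \citep{Reiter}. \citet{Yvernes} compare the notions of identifiability that arise for such abstractions. The work closest to ours is that of \citet{LA}. Assuming faithfulness, they show that an instantaneous edge can always be oriented unless its two series point to each other, both have self-loops, and have the same parents, and they deduce identifiability of causal effects. Their argument only compares FTCGs that are Markov equivalent. Other models with the same SCG can have the same distribution and a different effect, even when the true model is faithful (Example~\ref{ex:triangle}).

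We compare the true model with all models that have the given SCG, and we do not prescribe the method of identification. There are two main results. Theorem~\ref{thm:main} is a complete graphical criterion, effect by effect and lag by lag, for unique and continuous identification at almost all coefficients. Theorem~\ref{thm:hard} shows that identifiability at all coefficients is $\forall\R$-complete. For the latter notion we also give a sufficient condition that strictly extends that of \citet{FA}. Hardness over the reals was previously shown for an identification problem in linear SCMs with hidden confounding and a known graph \citep{Dorfler}. Here nothing is hidden, and the difficulty comes only from the unknown lags.

Section~\ref{sec:setup} fixes the model and the two notions of identifiability. Section~\ref{sec:main} presents the criterion and Section~\ref{sec:global} treats identifiability at all coefficients. Section~\ref{sec:adj} gives adjustment sets and Section~\ref{sec:conc} concludes. Deferred proofs are in the appendix.

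\section{Problem Setup}\label{sec:setup}

Let $\mathcal V$ be a set of $d$ time series, let $\mathbf V_t$ be the vector of their values at time $t$, and let $\gm\ge1$ be a known bound on the lags.

\begin{definition}[Linear Dynamic SCM and Direct Effect]
A \emph{model} $\theta$ is a system
\[
\mathbf V_t=\sum_{\gamma=0}^{\gm}B_\gamma\mathbf V_{t-\gamma}+\xi_t,\qquad t\in\mathbb Z .
\]
The \emph{direct effect} of $X_{t-\gamma}$ on $Y_t$ is $\alpha_{X_{t-\gamma},Y_t}=(B_\gamma)_{YX}$. The effect of interest is written $\alpha(\theta)$. It has $0\le\gamma\le\gm$, and $X=Y$ is allowed when $\gamma\ge1$.
\end{definition}

\begin{definition}[FTCG and SCG]
The \emph{FTCG} of $\theta$ has an edge $U_{t-\gamma}\to W_t$ whenever $(B_\gamma)_{WU}\ne0$. Its \emph{SCG} has an edge $U\to W$ whenever this holds for some $\gamma$. A model or an FTCG is \emph{compatible} with $\Gs$ if its SCG equals $\Gs$. A model is \emph{supported} by $\Gs$ if its SCG is a subgraph of $\Gs$.
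\end{definition}

All models satisfy the following assumptions. They are those of \citet{FA}, with the stability and moment conditions for a stationary covariance made explicit.

\begin{assumption}[No Hidden Confounding]
The noise variables are jointly independent.
\end{assumption}

\begin{assumption}[Stationarity]
The noises of each series are identically distributed and centered, with finite positive variance. Moreover $\det(I-\sum_\gamma B_\gamma z^\gamma)\neq0$ for $|z|\le1$, and the stationary solution is observed.
\end{assumption}

\begin{assumption}[Acyclicity]
The FTCG has no directed cycle.
\end{assumption}

Let $\Sigma(\theta)$ be the covariance matrix of $(\mathbf V_{t-\gm},\dots,\mathbf V_t)$. We call $\mathbf V_{t-\gm},\dots,\mathbf V_{t-1}$ \emph{the past}. The first notion of identifiability is the one defined by \citet{FA}.

\begin{definition}[Global Identifiability]\label{def:global}
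The effect $\alpha$ is \emph{globally identifiable} from $\Gs$ if any two compatible models with the same distribution have the same value of $\alpha$.
\end{definition}

The noise may be Gaussian, so ``the same distribution'' can be replaced by ``the same $\Sigma$'' (see Lemma~\ref{lem:order}). Assuming non-Gaussian noise leads to a different problem \citep{Hyvarinen}.

The second notion disregards exceptional coefficients. In return, it requires that a small error in $\Sigma$ cannot cause a large error in $\alpha$.

\begin{definition}[Robust Identifiability]\label{def:robust}
The effect $\alpha$ is \emph{robustly identifiable at} a compatible model $\theta$ if $\alpha(\theta_n)\to\alpha(\theta)$ for every sequence of compatible models with $\Sigma(\theta_n)\to\Sigma(\theta)$. It is \emph{robustly identifiable from} $\Gs$ if, for every compatible FTCG, this holds at Lebesgue-almost all values of the edge coefficients and noise variances of that FTCG.
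\end{definition}

The models $\theta_n$ may have any compatible FTCG and need not be faithful. Constant sequences show that the definition includes uniqueness. A common adjustment set gives both kinds of identifiability, but neither kind implies the other (Section~\ref{sec:global}).

We write $P(W)$ for the set of parents of $W$ in $\Gs$, and $Scc(W)$ for its strongly connected component. The vertex $W$ is \emph{looped} if $W\in P(W)$. The next notion is a one-sided version of the covered edges of \citet{Chickering}.

\begin{definition}[Covered Edges and Cycles]
An edge $U\to W$ of $\Gs$ with $U\neq W$ is \emph{covered} if $P(W)\subseteq P(U)\cup\{U\}$. A directed walk, path or cycle is \emph{covered} if all its edges are. A cycle $V^0\to\dots\to V^m\to V^0$, with $m\ge1$ and distinct $V^0,\dots,V^m$, is written $\langle V^0,\dots,V^m\rangle$.
\end{definition}

\section{A Complete Graphical Criterion}\label{sec:main}

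\begin{theorem}\label{thm:main}
The direct effect $\alpha_{X_{t-\gamma},Y_t}$ fails to be robustly identifiable from $\Gs$ if and only if $X\in P(Y)$ and there is a covered cycle $\langle V^0,\dots,V^m\rangle$, with $V^0$ looped and $Y=V^s$ for some $0\le s\le m$, such that one of the following holds:
\begin{enumerate}
\item $\gamma=0$, and either $s=0$ or $X\notin\{V^{s+1},\dots,V^m\}$;
\item $\gamma\ge1$, and $X$ is a parent of each of $V^1,\dots,V^{\max(s,1)}$.
\end{enumerate}
\end{theorem}

The proof uses four lemmas, which are proved in the appendix. The first lists the models that share a covariance. Let $\Omega$ be the covariance of $\xi_t$, and put
\[
M_0=\Omega^{-1/2}(I-B_0),\qquad M_\gamma=-\Omega^{-1/2}B_\gamma\quad(\gamma\ge1),\qquad M(z)=\sum_\gamma M_\gamma z^\gamma .
\]
For a total order $<$ on $\mathcal V$, let $\theta^<$ be the system obtained by regressing each $k_t$ on the past and on all $j_t$ with $j<k$. We identify a model with its coefficients and noise variances. Describing equivalent autoregressions by orthogonal matrices is standard \citep{RWZ}, as is indexing models by orders \citep{RU}.

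\begin{lemma}\label{lem:order}
\textup{(a)} The models with covariance $\Sigma(\theta)$ are exactly the $\theta^<$. Each satisfies $M^<(z)=QM(z)$ for an orthogonal matrix $Q$, and with Gaussian noise they all have the same distribution.

\textup{(b)} The effect $\alpha$ is robustly identifiable at $\theta$ if and only if $\alpha(\theta^<)=\alpha(\theta)$ whenever $\theta^<$ is supported by $\Gs$.
\end{lemma}

Now fix a compatible FTCG and an order $<$. Let $H$ be the acyclic graph on $\mathcal V$ formed by the instantaneous edges. The \emph{family} $\fa(i)$ consists of $i$ and its $H$-parents, and $\lag(i)$ is the set of series with a lagged edge into $i$. Let $A_h$ be the set of vertices $j\le h$ together with their $H$-ancestors.

\begin{definition}[Regression Sets]\label{def:sets}
Two vertices are \emph{$h$-adjacent} if they lie in a common family $\fa(i)$ with $i\in A_h$. For $k\in A_h$ with $k\ge h$, let $D^h_k$ be the connected component of $k$ in $\{j\in A_h: j\ge k\}$ under $h$-adjacency, and let
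\[
N^h_k=\{i\in A_h:\fa(i)\cap D^h_k\ne\emptyset\},\qquad
S^h_k=\bigcup_{i\in N^h_k}\bigl(\lag(i)\cup\{j\in\fa(i):j<k\}\bigr).
\]
We omit the superscript when $h=k$. The order is \emph{admissible} if $S_k\subseteq P(k)$ for all $k$.
\end{definition}

Note that $k\in D^h_k\subseteq N^h_k$. For $i\in N^h_k$, every $j\in\fa(i)$ with $j\ge k$ lies in $D^h_k$. Since $A_h\subseteq A_k$, we also have $N^h_k\subseteq N_k$ and $S^h_k\subseteq S_k$.

\begin{lemma}\label{lem:generic}
For almost every $\theta$ with the given FTCG and for every order, $Q_{ki}\ne0$ if and only if $i\in N_k$, and $S_k$ is the parent set of $k$ in the SCG of $\theta^<$. In particular, $\theta^<$ is supported by $\Gs$ if and only if the order is admissible.
\end{lemma}

\begin{lemma}\label{lem:inherit}
Let $u$ be a parent of the last vertex of a covered walk. If $u$ is looped, or if $u$ does not occur on the walk before its last position, then $u$ is a parent of every vertex of the walk.
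\end{lemma}

The last lemma turns an admissible order into covered walks. Its proof follows the nested components $D^h_k$, as in the elimination trees of sparse Cholesky factorization \citep{Liu}.

\begin{lemma}\label{lem:walks}
Let the order be admissible, let $k\in A_h$ with $k\ge h$, and let $i\in N^h_k$.
\begin{enumerate}
\item[(a)] Every vertex that precedes one of its $H$-parents is looped. If $k$ is looped then $k\in S^h_k$. Otherwise $S^h_k=P(k)$.
\item[(b)] If $\fa(i)$ has a vertex after $k$, there is $k'\in D^h_k$ with $k'>k$, $i\in N^h_{k'}$ and $k\in S^h_{k'}\subseteq S^h_k\cup\{k\}$.
\item[(c)] There is a covered walk $x_1,\dots,x_r=i$, with $r\ge1$ and $P(x_1)\subseteq S^h_k\cup\{k\}$, such that $x_j\in A_h$, $x_j>k$ and $i\in N^h_{x_j}$ for all $j<r$.
\item[(d)] If $i\ne k$, there is a covered walk from $k$ to $i$ whose interior vertices all come after $k$.
\item[(e)] Each of $k$ and $i$ can be reached from the other by a covered walk.
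\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Backward implication.} Take a cycle as in the statement, with vertex set $\mathcal C$. Lemma~\ref{lem:inherit} gives two facts about a vertex $u$ that has a child in $\mathcal C$. If $u$ is looped or lies outside $\mathcal C$, it is a parent of all of $\mathcal C$. Otherwise its children in $\mathcal C$ form an interval of the cycle that starts at the successor of $u$.

Build a compatible FTCG as follows. An edge of $\Gs$ is present at lag $0$ exactly when it enters $\mathcal C$ from outside or points forward in the list $V^1,\dots,V^m,V^0$. Every edge of $\Gs$ is present at all lags $1,\dots,\gm$, except for the forward edges whose tail is an unlooped vertex of $\mathcal C$. Those are only instantaneous. Order the vertices outside $\mathcal C$ first, followed by $V^0<V^1<\dots<V^m$. Then $N_k=\{k\}$ and $S_k=P(k)$ for $k\notin\mathcal C$, while
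\[
N_{V^0}=\mathcal C,\qquad N_{V^b}=\{V^b,\dots,V^m,V^0\}\quad(b\ge1).
\]

We check that this order is admissible. Let $k\in\mathcal C$ and $u\in S_k$. Then $u$ has a child in $\mathcal C$, so $u\in P(k)$ if $u$ is looped or outside $\mathcal C$. Otherwise $u=V^a$ is unlooped, $a\ge1$, and there are two possibilities.
\begin{itemize}
\item The vertex $u$ has a lagged edge into some $V^l\in N_k$. Then $1\le l<a$ and $k\in\{V^0,\dots,V^l\}$.
\item We have $k=V^b$ with $b>a$, and $u$ has an instantaneous edge into one of $V^b,\dots,V^m,V^0$.
\end{itemize}
In both cases $k$ is in the interval of children of $u$. By Lemmas~\ref{lem:order} and~\ref{lem:generic}, it remains to show that $\alpha(\theta^<)\ne\alpha(\theta)$ almost everywhere. Below, a \emph{path sum} is the sum of the products of edge coefficients over a set of directed paths of the FTCG. It is a nonzero polynomial whenever the set is nonempty.

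Suppose $s=0$. If $\gamma=0$ and $X\in\mathcal C$, then $\alpha(\theta)\ne0=\alpha(\theta^<)$. Otherwise the FTCG contains $X_{t-\gamma}\to V^1_t$. Substituting the equations of $V^m,\dots,V^1$ into that of $V^0$ shows that $\alpha(\theta^<)-\alpha(\theta)$ is the sum over the paths from $X_{t-\gamma}$ to $V^0_t$ with nonempty interior in $\{V^1_t,\dots,V^m_t\}$. Such a path exists.

Suppose $s\ge1$. Let $\mathcal R$ consist of the past, the variables at time $t$ outside $\mathcal C$, and $V^1_t,\dots,V^{s-1}_t$. It contains all parents of $Y_t$. Regress $V^0_t$ on $\mathcal R$, with coefficients $\lambda$ and residual $\zeta$. The regression of $Y_t$ on $\mathcal R\cup\{V^0_t\}$ is its structural linear part plus $\beta\zeta$, where $\beta=\mathrm{Cov}(\xi_{Y_t},\zeta)/\mathrm{Var}(\zeta)$. The numerator is $\mathrm{Var}(\xi_{Y_t})$ times the path sum from $Y_t$ to $V^0_t$, so $\beta\ne0$ almost everywhere. If $X_{t-\gamma}=V^0_t$, then $\alpha(\theta)=0$ and $\alpha(\theta^<)=\beta$. Otherwise Conditions~1 and~2 ensure that $X_{t-\gamma}\in\mathcal R$ and that $X_{t-\gamma}\to Y_t$ is an edge. Indeed, Condition~2 excludes an unlooped $X=V^a$ with $1\le a<s$. Hence $\alpha(\theta^<)=\alpha(\theta)-\beta\lambda_{X_{t-\gamma}}$. The coefficient $\lambda_{X_{t-\gamma}}$ is the sum over the paths from $X_{t-\gamma}$ to $V^0_t$ with interior in $\{V^s_t,\dots,V^m_t\}$, and one such path passes through $Y_t$.

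\medskip
\emph{Forward implication.} Suppose $\alpha$ is not robustly identifiable. By Lemmas~\ref{lem:order} and~\ref{lem:generic}, there are a compatible $\theta$ satisfying Lemma~\ref{lem:generic} and an admissible order with $\alpha(\theta^<)\ne\alpha(\theta)$. The two values are not both zero, so $X\in P(Y)$ and:
\begin{align}
&\text{if $\gamma=0$, then $X<Y$ or $X$ is an $H$-parent of $Y$;}\label{eq:zero}\\
&\text{if $\gamma\ge1$, then $X\in\lag(i)$ for some $i\in N_Y$.}\label{eq:pos}
\end{align}
Here \eqref{eq:pos} follows from $M^<_\gamma=QM_\gamma$. Also $N_Y\ne\{Y\}$, since otherwise both models have the same equation for $Y$.

\smallskip
\emph{Case 1: all $H$-parents of $Y$ precede $Y$.} We first show that each $j\in D_Y$ is an $H$-ancestor of a vertex of $N_Y$ that precedes $Y$. If $j\neq Y$, follow an $H$-path from $j$ to the set of vertices $\le Y$, and stop on first entering that set. The earlier vertices of the path lie in $D_Y$, so the last lies in $N_Y$. By the case assumption, the last is not $Y$. If $j=Y$, then $N_Y\neq\{Y\}$ and the case assumption force $Y$ to have an $H$-child in $A_Y$. This child is in $N_Y$, and it either precedes $Y$ or lies in $D_Y\setminus\{Y\}$. The claim follows.

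Let $c$ be the last vertex of $N_Y$ that precedes $Y$. By the claim, $N_Y\subseteq A_c$, so $D_Y$ is connected under $c$-adjacency. Moreover $c$ has an $H$-parent in $D_Y$. Thus $c$ is looped, by Lemma~\ref{lem:walks}(a), and $Y\in D_c$. Apply Lemma~\ref{lem:walks}(c) with $h=k=c$ and $i=Y$ to get $x_1,\dots,x_r=Y$ with $P(x_1)\subseteq P(c)$. For $j<r$, the set $D^c_{x_j}$ meets $\fa(Y)$, whose last vertex is $Y$. Therefore
\[
c<x_j\le Y,\qquad D_Y\subseteq D^c_{x_j},\qquad N_Y\subseteq N^c_{x_j}.
\]
Lemma~\ref{lem:walks}(d), with $h=k=Y$ and $i=c$, gives a covered walk from $Y$ to $c$ whose interior comes after $Y$. By Lemma~\ref{lem:inherit}, $c\in P(x_1)$, so $c\to x_1$ is covered. Shorten the walks from $c$ to $Y$ and from $Y$ to $c$ to paths. Their interiors lie on opposite sides of $Y$ in the order, so they form a covered cycle with $V^0=c$.

If $\gamma=0$, then $X<Y$ by \eqref{eq:zero}, and Condition~1 holds. If $\gamma\ge1$, then \eqref{eq:pos} gives $X\in S^c_{x_j}\subseteq P(x_j)$ for $j<r$, and Condition~2 holds.

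\smallskip
\emph{Case 2: some $H$-parent of $Y$ comes after $Y$.} Then $Y$ is looped. That parent lies in $N_Y$, so by Lemma~\ref{lem:walks}(e) there is a covered cycle with $V^0=Y$. This settles $\gamma=0$.

Let $\gamma\ge1$. Call $W\ne Y$ \emph{good} if $X\in P(W)\subseteq P(Y)$ and there is a covered walk from $W$ to $Y$. If $W$ is good, then $Y\to W$ is covered by Lemma~\ref{lem:inherit}, and Condition~2 holds with $V^0=Y$ and $V^1=W$.

Take $i$ from \eqref{eq:pos}. If $i\ne Y$, the vertex $x_1$ given by Lemma~\ref{lem:walks}(c) with $h=k=Y$ is good, because $i$ reaches $Y$ by part~(e). If $i=Y$, take $k'$ from part~(b) with $h=k=Y$. Then
\[
X\in\lag(Y)\subseteq S^Y_{k'}\subseteq P(k')\cap P(Y),
\]
and $k'$ and $Y$ reach each other by part~(e). If $k'$ is unlooped, then $P(k')=S^Y_{k'}$ and $k'$ is good. If $k'$ is looped, then $k'\in S^Y_{k'}$, and part~(c) at $k'$ gives $x_1,\dots,x_r=Y$ with $P(x_1)\subseteq S^Y_{k'}$. For $r>1$ the vertex $x_1$ is good. For $r=1$ we have $k'\in P(Y)\subseteq P(k')$, so $k'\to Y$ is covered, and Condition~2 holds with $V^0=k'$ and $V^1=Y$.
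\end{proof}

\begin{example}
The three non-identifiable examples of \citet{FA} all have $P(Y)=\{X,Y,W\}$, with $X\notin P(W)$ and $Y\notin P(X)$. No covered edge enters $Y$. In all three, every direct effect on $Y_t$ is therefore robustly identifiable.
\end{example}

\begin{example}\label{ex:triangle}
Let $P(V)=P(U)=\{V,W\}$ and $P(W)=\{U,V\}$. The only covered cycle with a looped vertex is $\langle V,U,W\rangle$. Hence $\alpha_{U_{t-1},W_t}$ and $\alpha_{W_t,U_t}$ are robustly identifiable, while $\alpha_{U_t,W_t}$ and $\alpha_{W_{t-1},U_t}$ are not. Here the construction in the proof has $S_k=P(k)$ for all $k$, so the competing model has exactly the same SCG. Yet only one vertex is looped, so the theorem of \citet{LA} orients every edge. The competing model is unfaithful, and it exists for almost all coefficients of the true FTCG.
\end{example}

The criterion is simplest when every series depends on its own past. The obstruction is then the one found by \citet{LA}, so in this case unfaithful competitors cause no further loss.

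\begin{corollary}\label{cor:twins}
Suppose all vertices of $Scc(Y)$ are looped, and let $X\in P(Y)$. Then $\alpha_{X_{t-\gamma},Y_t}$ is robustly identifiable if and only if $Y$ has no parent $W\ne Y$ with $P(W)=P(Y)$. This remains true if Definition~\ref{def:robust} is restricted to constant sequences, that is, if only uniqueness is required.
\end{corollary}

\begin{proof}
Along a covered cycle of looped vertices all parent sets are equal. Conversely, such a $W$ gives the cycle $\langle Y,W\rangle$, which satisfies Theorem~\ref{thm:main} for every $\gamma$. For this cycle, the construction in the proof gives every edge a positive lag. Thus $S_k\supseteq\lag(k)=P(k)$, and $\theta^<$ is itself compatible.
\end{proof}

\begin{corollary}\label{cor:time}
Robust identifiability of a direct effect can be decided in time $O(d^3)$.
\end{corollary}

The proof is in the appendix. To compare the two criteria, let $X\in P(Y)\setminus\{Y\}$. The theorem of \citet{FA} declares $\alpha_{X_{t-\gamma},Y_t}$ identifiable only if
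\begin{equation}\label{eq:FA}
\text{$Y$ is the only child of $X$ in $Scc(Y)$, and either $\gamma\ge1$ or $X\notin Scc(Y)$.}
\end{equation}
Indeed, take a directed path to $Y$ from another child of $X$ in $Scc(Y)$. It yields their Condition~1 if it contains $X$, and their Condition~2 otherwise. For $\gamma=0$, a directed path from $Y$ to $X$ yields their Condition~2(a).

\begin{corollary}\label{cor:random}
For a uniformly random SCG on $d$ vertices, with probability tending to one, all direct effects are robustly identifiable and no edge $X\to Y$ satisfies \eqref{eq:FA}.
\end{corollary}

\begin{proof}
For $U\ne W$, the inclusion $P(W)\subseteq P(U)\cup\{U\}$ has probability $(3/4)^{d-1}$. So a covered edge exists with probability at most $d^2(3/4)^{d-1}$. With probability tending to one, the graph is also strongly connected and every vertex has at least two children.
\end{proof}

\section{Global Identifiability}\label{sec:global}

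We first extend the sufficient condition \eqref{eq:FA}. Start from $\mathcal C=\mathcal V$ and apply the following rules in any order, as long as $Y\in\mathcal C$.
\begin{itemize}
\item[(R1)] Replace $\mathcal C$ by the strongly connected component of $Y$ in the subgraph induced by $\mathcal C$.
\item[(R2)] Remove from $\mathcal C$ a vertex that is the only child in $\mathcal C$ of some vertex outside $\mathcal C$.
\end{itemize}
Rule (R2) uses the outside vertex as an instrument. In graph theory it is known as zero forcing \citep{AIM}.

\begin{proposition}\label{prop:prune}
If $Y$ is removed at some stage, all direct effects on $Y_t$ are globally identifiable. If $Y$ is the only child of $X$ in $\mathcal C$ at some stage, then $\alpha_{X_{t-\gamma},Y_t}$ is globally identifiable for all $\gamma\ge1$.
\end{proposition}

\begin{proof}
Let $M'(z)=QM(z)$ relate two compatible models. We show that $Q$ preserves the coordinate subspace $\R^{\mathcal C}$ at every stage. Suppose it does at the current one. Being orthogonal, $Q$ is then block diagonal, and we may restrict all columns to the rows in $\mathcal C$.

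If $T\subseteq\mathcal C$ is closed under taking children in $\mathcal C$, the invertible $\mathcal C\times\mathcal C$ blocks of $M_0$ and $M_0'$ preserve $\R^T$, and hence so does $Q$. The component in (R1) is the difference of two nested sets of this kind, so its subspace is preserved too.

If $W$ is the only child in $\mathcal C$ of $U\notin\mathcal C$, then column $U$ of some $M_\gamma$ is a nonzero multiple of the basis vector $\mathbf e_W$, and column $U$ of $M'_\gamma$ is a multiple of $\mathbf e_W$. Thus $Q\mathbf e_W=\pm\mathbf e_W$. This justifies (R2) and shows that $W$ has the same equation in both models.

In the last statement, the same argument applies to column $X$ of $M_\gamma$. Either the effect is zero in both models, or $Q\mathbf e_Y=\pm\mathbf e_Y$.
\end{proof}

Every case of \eqref{eq:FA} follows from one use of (R1) and at most one use of (R2). The extension is strict.

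\begin{example}\label{ex:instrument}
Let $\Gs$ be $Z\to Y\rightleftarrows X$ with all three self-loops. Rule (R1) gives $\{X,Y\}$ and rule (R2) removes $Y$, so every $\alpha_{X_{t-\gamma},Y_t}$ is globally identifiable. Condition~1 of \citet[Theorem~1]{FA} nevertheless holds. That theorem must therefore be read as a statement about common adjustment.
\end{example}

One might hope that further rules would give a complete criterion. Recall that $\exists\R\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to the truth of existential sentences over the reals, and that $\forall\R$ consists of their complements.

\begin{theorem}\label{thm:hard}
Fix $\gm\ge1$ and $0\le\gamma\le\gm$. Given $\Gs$, $X$ and $Y$, deciding whether $\alpha_{X_{t-\gamma},Y_t}$ is globally identifiable is $\forall\R$-complete. It remains so when every vertex is looped and the effect is robustly identifiable.
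\end{theorem}

The proof, in the appendix, builds from a matroid an SCG in which an effect is ambiguous exactly when the matroid is representable over $\R$.

In particular, robust identifiability does not imply global identifiability. For the converse, take $X\rightleftarrows Y$ with a self-loop on $Y$ only. By Theorem~\ref{thm:main}, $\alpha_{X_t,Y_t}$ is not robustly identifiable. Now consider two compatible models with the same covariance. If either has a lagged edge from $X$ to $Y$, they have the same equation for $Y$, as in Proposition~\ref{prop:prune}. Otherwise both contain $X_t\to Y_t$, so they share an order and coincide. Thus the effect is globally identifiable, but only because a zero coefficient is distinguished from an arbitrarily small one.

\section{Adjustment Sets Chosen from the Data}\label{sec:adj}

A robustly identifiable effect can still be computed by adjustment, provided the set may depend on $\Sigma$. For an order $<$, let $\mathcal Z^<$ consist of the past and the variables $W_t$ with $W<Y$, with $X_{t-\gamma}$ removed. Whether $\theta^<$ is supported by $\Gs$ can be read from $\Sigma$, and this holds at least for every topological order of $H$. Lemma~\ref{lem:order}(b) gives the following.

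\begin{corollary}
Let $\alpha$ be robustly identifiable at $\theta$, and let $<$ be any order for which $\theta^<$ is supported by $\Gs$. If $\gamma=0$ and $Y<X$, then $\alpha(\theta)=0$. Otherwise $\alpha(\theta)$ is the coefficient of $X_{t-\gamma}$ in the regression of $Y_t$ on $X_{t-\gamma}$ and $\mathcal Z^<$.
\end{corollary}

No search over orders is needed when the parent sets are pairwise distinct, which is the case for almost all SCGs. Build an order from left to right. Call an unplaced vertex $k$ a \emph{candidate} if the regression of $k_t$ on the past and the placed variables at time $t$ involves only series in $P(k)$. At each step, place a candidate with the fewest parents.

\begin{proposition}
Suppose the sets $P(k)$ are pairwise distinct. For every compatible FTCG and almost all coefficients, this procedure returns a topological order of $H$, and hence all direct effects, after at most $d(d+1)/2$ population regressions.
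\end{proposition}

\begin{proof}
Assume inductively that the placed set is closed under $H$-parents. An unplaced vertex whose $H$-parents are all placed is a candidate, because its regression is its structural equation. So candidates exist.

Suppose a candidate $k$ has an unplaced $H$-parent. Then some unplaced $w\ne k$, with all its $H$-parents placed, has an $H$-path of unplaced vertices to $k$. In an order that continues with $k$, we have $w\in D_k$, so Lemma~\ref{lem:generic} gives $P(w)\subseteq S_k\subseteq P(k)$. As $P(w)\neq P(k)$, the candidate $w$ has fewer parents than $k$, and $k$ is not chosen.
\end{proof}

\section{Conclusion}\label{sec:conc}

Feedback in an SCG usually rules out a common adjustment set, but it rarely prevents identification. A direct effect fails to be robustly identifiable only because of a covered cycle through a looped vertex, and Theorem~\ref{thm:main} says exactly which effects each such cycle obstructs. Identifiability at every value of the coefficients, in contrast, is $\forall\R$-complete.

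One intermediate notion is not settled here. If uniqueness is required almost everywhere but continuity is not, our criterion remains sufficient, and it remains necessary when all vertices of $Scc(Y)$ are looped. We do not have an exact criterion for that notion when self-loops are missing. Hidden confounding and cyclic FTCGs are also outside the scope of our proofs.

\appendix
\section{Technical Appendix}

\subsection{Proofs for the Graphical Criterion}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
(a) By stability, $\xi_{k_t}$ is independent of the past and of the predecessors of $k_t$ in any topological order of $H$. Hence $\Sigma(\theta)$ is positive definite, and the equations of a model are the regressions along any of its topological orders. So every model with covariance $\Sigma(\theta)$ is some $\theta^<$.

Conversely, fix an order. Cholesky factorization gives a matrix $L$, lower triangular for this order and with positive diagonal, such that $L^\top L=M_0^\top M_0$. Then $Q=LM_0^{-1}$ is orthogonal and
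\[
\sum_\gamma QM_\gamma\mathbf V_{t-\gamma}=Q\Omega^{-1/2}\xi_t .
\]
The right side has identity covariance and is independent of the past, so the rows of this identity are the regressions defining $\theta^<$. This system is acyclic, and it is stable because $\det QM(z)=\pm\det M(z)$. If $\xi_t$ is Gaussian, the new noises are independent, and the same process solves both models.

(b) Suppose $\theta^<$ is supported and $\alpha(\theta^<)\neq\alpha(\theta)$. Give each missing edge of $\Gs$ the coefficient $1/n$ at lag one. For large $n$ these models are stable and compatible. Their covariances tend to $\Sigma(\theta)$ and their effects tend to $\alpha(\theta^<)$.

Conversely, suppose a sequence $\theta_n$ violates Definition~\ref{def:robust}. Pass to a subsequence that has a common topological order $<$ and whose effects stay away from $\alpha(\theta)$. Regressions are continuous at a positive definite covariance, so $\theta_n\to\theta^<$. The limit is supported and has a different effect.
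\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
We use two classical facts. For almost all parameters of a linear Gaussian model on a directed acyclic graph, conditional independence coincides with d-separation \citep[Theorem~3.2]{SGS}. Moreover, d-separation coincides with separation in the moral graph of the smallest ancestral set containing the variables involved \citep{Lauritzen}.

Form a Gaussian model on a finite graph as follows. Keep the equations at time $t$, treat the variables of the past as independent sources, and give each vertex $i$ one more source parent $\sigma_i$, whose only child is $i$. The equations become
\[
\sum_\gamma M_\gamma\mathbf V_{t-\gamma}-\mathrm{diag}(b)\,\sigma=\varepsilon,
\]
with $\varepsilon$ standard normal and all $b_i\neq0$. After multiplication by $Q$, row $k$ is the regression of $k_t$ on all sources and all $j_t$ with $j<k$. Its entries are those of row $k$ of the matrices $M^<_\gamma$, together with the numbers $-Q_{ki}b_i$. Whether they vanish does not depend on $b$ or on the variances of the sources.

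By the two facts, for almost all $\theta$ a regressor has a nonzero coefficient exactly when it is joined to $k$, avoiding the other regressors, in the moral graph on $A_k$ and the sources. This means that it is adjacent to $D_k$. Equivalently, it belongs to the family, in the enlarged graph, of some $i\in N_k$. Applying this to the $\sigma_i$ gives the support of $Q$, and applying it to the other regressors gives $S_k$. There are finitely many orders.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inherit}]
If $x\to y$ is covered and $u\in P(y)$, then $u\in P(x)$ or $u=x$. When $u$ is looped, $u\in P(x)$ in both cases. Apply this backwards along the walk.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walks}]
(a) Let $p$ be an $H$-parent of $c$ with $c<p$. Then $c\in N_p$, so $c\in S_p\subseteq P(p)$. Since $H$ is acyclic, $c\in\lag(p)$. Also $p\in D_c\subseteq N_c$, so $c\in S_c\subseteq P(c)$, and $c$ is looped.

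Next, $\lag(k)\subseteq S^h_k\subseteq P(k)$. If $k$ is looped, then $k\in\lag(k)$. If not, all its $H$-parents precede it, so they also lie in $S^h_k$.

(b) The vertices of $\fa(i)$ after $k$ lie in one connected component $K$ of $D^h_k\setminus\{k\}$. Let $k'$ be the first vertex of $K$. Every vertex after $k$ that is $h$-adjacent to $K$ belongs to $K$. Therefore $D^h_{k'}=K$ and $i\in N^h_{k'}\subseteq N^h_k$. For the same reason, no family $\fa(i')$ with $i'\in N^h_{k'}$ has a vertex strictly between $k$ and $k'$, which gives $S^h_{k'}\subseteq S^h_k\cup\{k\}$. Finally, $D^h_k$ is connected, so $k$ is $h$-adjacent to $K$, and $k\in S^h_{k'}$.

(c) We use downward induction on $k$, with $h$ fixed. If $\fa(i)$ has no vertex after $k$, then $P(i)\subseteq S^h_k\cup\{k\}$, and we take $r=1$. Otherwise take $k'$ from (b) and the walk for $(k',i)$. If $P(x_1)\subseteq S^h_{k'}$, this walk already works for $k$. If not, then $k'\in P(x_1)\setminus S^h_{k'}$. By (a), $k'$ is unlooped and $P(k')=S^h_{k'}$. So $k'\to x_1$ is covered, and we put $k'$ in front of the walk.

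(d) We again use downward induction. If $\fa(i)$ has no vertex after $k$, then $k$ is an $H$-parent of $i$ and $P(i)\subseteq S^h_k\cup\{k\}\subseteq P(k)\cup\{k\}$. So $k\to i$ is covered. Otherwise take $k'$ from (b) and apply (c) to the pair $(k,k')$. This gives a covered walk $x_1,\dots,x_r=k'$ of vertices after $k$, with $P(x_1)\subseteq P(k)\cup\{k\}$. Since $k\in S^h_{k'}\subseteq P(k')$, Lemma~\ref{lem:inherit} shows that $k\to x_1$ is covered. If $i\ne k'$, append the walk for $(k',i)$.

(e) One direction is (d). For the other, let $T$ be the smallest set that contains $i$ and satisfies $N_j\subseteq T$ for all $j\in T$. By (d), every vertex of $T$ is reached from $i$ by a covered walk. Take $Q$ as in Lemma~\ref{lem:generic}. Its rows indexed by $T$ vanish outside $T$. Since $Q$ is orthogonal, so do its columns indexed by $T$. As $Q_{ki}\ne0$, we get $k\in T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
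The covered edges can be listed in time $O(d^3)$. The case $V^0=Y$ of Theorem~\ref{thm:main} is a reachability test. Now fix a looped $V^0\ne Y$ such that $V^0$ and $Y$ reach each other by covered walks. We claim that the vertices of a shortest covered path $\rho$ from $V^0$ to $Y$ lie on every covered path from $V^0$ to $Y$.

Let $y_0=V^0,\dots,y_q=Y$ be the vertices common to all these paths. They occur in the same order on each path, since otherwise two paths could be spliced to avoid one of them. By Lemma~\ref{lem:inherit}, a vertex of $P(y_{j+1})\setminus(P(y_j)\cup\{y_j\})$ would lie strictly between $y_j$ and $y_{j+1}$ on every path. Hence $P(y_{j+1})\subseteq P(y_j)\cup\{y_j\}$.

Repeatedly delete from this list any interior vertex that is not a parent of the next one. The inclusions are preserved. In the final list, $V^0$ is a parent of the next vertex by Lemma~\ref{lem:inherit}, because that vertex reaches $V^0$. So the final list is a covered path made of common vertices only, which proves the claim.

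We may therefore take $\rho$ as the part $V^0,\dots,V^s$ of the cycle. It remains to check Condition~2 on $\rho$ if $\gamma\ge1$, and to find a covered path from $Y$ to $V^0$ whose interior avoids $\rho$, and also $X$ if $\gamma=0$. This takes time $O(d^2)$ for each $V^0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\paragraph{Membership.}
By Lemma~\ref{lem:order}, non-identifiability means that there are matrices $M_\ell$, $M'_\ell$ and $Q$ with the following properties: $Q^\top Q=I$; $M'_\ell=QM_\ell$ for all $\ell$; $M_0$ and $M_0'$ have positive diagonals and acyclic off-diagonal supports; both zero patterns give $\Gs$; and the two effects differ. Acyclicity is expressed by the existence of real ranks that increase along edges. Stability need not be imposed, since multiplying $M_\ell$ and $M'_\ell$ by $\epsilon^\ell$ for a small $\epsilon>0$ achieves it and preserves everything else. This is an existential sentence of polynomial size.

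\paragraph{The reduction.}
Deciding whether a rank-three matroid, given by its bases, is representable over $\R$ is $\exists\R$-complete \citep{KMM}. We use standard matroid facts \citep{Oxley}. Representability is unchanged by passing to the simplification and by adding points in general position (free extensions). So let the matroid be simple, with ground set $E$ containing four free points. It has $O(|E|^4)$ circuits and $O(|E|^2)$ cocircuits, the latter being the complements of its lines.

For distinct $e,f\in E$, choose free points $g,g'\notin\{e,f\}$. Then $\{e,f,g,g'\}$ is a circuit and $E\setminus\{g,g'\}$ is a cocircuit. Thus
\begin{equation}\label{eq:pair}
\text{every pair $\{e,f\}$ is the intersection of a circuit and a cocircuit.}
\end{equation}

The SCG has a vertex $p_C$ for each circuit $C$, a vertex $q_K$ for each cocircuit $K$, and vertices $u_e,w_e,w'_e$ for each $e\in E$. Every vertex is looped. The other edges are:
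\begin{itemize}
\item a transitive tournament on the $p_C$, and another on the $q_K$;
\item $p_C\to u_e$ for $e\in C$, and $q_K\to u_e$ for $e\in K$;
\item $u_e\to w_e$ and $u_e\to w'_e$;
\item an edge from each $w_e$ and each $w'_e$ to every vertex.
\end{itemize}
Choose a circuit $C_0$ and $e_0\in C_0$, and set $X=p_{C_0}$ and $Y=u_{e_0}$. The only other vertices with parent $Y$ are $w_{e_0}$ and $w'_{e_0}$, and $X$ is not a parent of these. So the effect is robustly identifiable by Corollary~\ref{cor:twins}. We show that it is not globally identifiable if and only if the matroid is representable.

\paragraph{From two models to a representation.}
Let $M'(z)=QM(z)$ relate two compatible models with different effects. Inner products between columns are the same in both models. Let $a$ be one of the $p_C$ or $q_K$. Column $u_e$ of $M_0$ and column $a$ of $M(z)$ can both be nonzero only in row $u_e$, and likewise in the second model. Hence
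\[
M'(z)_{u_ea}=c_e\,M(z)_{u_ea},\qquad c_e=(M_0)_{u_eu_e}/(M'_0)_{u_eu_e}.
\]
The two effects are therefore related by $\alpha'=c_{e_0}^2\alpha$, so $c_{e_0}^2\ne1$.

Choose a real $z$ at which no nonzero polynomial entry of $M(z)$ vanishes. Define vectors in $\R^E$ by
\[
x^C_e=M(z)_{u_ep_C},\qquad y^K_e=(1-c_e^2)\,M(z)_{u_eq_K}.
\]
Columns $p_C$ and $q_K$ overlap only in the rows $u_e$, so equality of their inner products in the two models gives $\langle x^C,y^K\rangle=0$. Applying \eqref{eq:pair} to $\{e_0,f\}$ shows that $c_f^2\ne1$ for every $f$. Thus $x^C$ has support exactly $C$, and $y^K$ has support exactly $K$.

Let $\mathcal W$ be the span of the $y^K$, and let $J$ be any basis of the matroid. The three fundamental cocircuits of $J$ each meet $J$ in a different single element. So the coordinates indexed by $J$ are linearly independent as functionals on $\mathcal W$. The fundamental circuits of $J$ give $|E|-3$ independent vectors orthogonal to $\mathcal W$, so $\dim\mathcal W=3$. Finally, the coordinates indexed by any circuit $C$ are dependent on $\mathcal W$, as $x^C$ shows. The coordinate functionals on $\mathcal W$ therefore represent the matroid.

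\paragraph{From a representation to two models.}
A representation provides a linear dependency $x^C\in\R^E$ with support $C$ for each circuit. For each cocircuit it provides the vector $y^K$ of values of a linear functional, with support $K$. These satisfy $\langle x^C,y^K\rangle=0$. Let $R_p$ and $R_q$ be the matrices with columns $x^C$ and $y^K$, so that $R_p^\top R_q=0$.

We first build a Gaussian model without lags. Let $p$ and $q$ be independent, with precision matrices $\Lambda_p$ and $\Lambda_q$, and let
\[
u=R_pp+R_qq+\eta,\qquad w=u+\eta',\qquad w'=u+\eta'',
\]
with independent standard normal noises. Let $M_0$ be the matrix of the regressions in the order $p,q,u,w,w'$, following the tournaments within $p$ and within $q$. Let $M_0'=QM_0$ be the matrix for the order that lists the pairs $w_e,w'_e$ first, one pair after another, and then $p,q,u$.

Given $(w,w')$, the vectors $p$ and $q$ remain independent because $R_p^\top R_q=0$. Their conditional precisions are $\Lambda_p+\frac23R_p^\top R_p$ and $\Lambda_q+\frac23R_q^\top R_q$. For generic $\Lambda_p$ and $\Lambda_q$, every tournament edge has a nonzero coefficient in both orders. Given $(w,w',p,q)$, the $u_e$ are independent, with means
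\begin{equation}\label{eq:third}
\tfrac13\bigl((R_pp+R_qq)_e+w_e+w'_e\bigr).
\end{equation}
So both matrices are supported by $\Gs$. In both, the support of each column $p_C$ or $q_K$ is the whole child set of that vertex.

Let $\mathbf f_e=\mathbf e_{w_e}-\mathbf e_{w'_e}$. We claim that $Q\mathbf f_e$ has support $\{w_e,w'_e\}$. Its entries are the covariances of $\delta=w_e-w'_e$ with the standardized residuals of the second order. Residuals before $w_e$ are independent of $\delta$. Residuals after $w'_e$ are uncorrelated with both $w_e$ and $w'_e$. Before standardization, the residual of $w_e$ has covariance $1$ with $\delta$. The residual of $w'_e$ has covariance $-1-v/(1+v)$ with $\delta$, where $v$ is the variance of $u_e$ given the earlier pairs. This proves the claim.

Now define a matrix $L$ column by column.
\begin{itemize}
\item Columns $p_C$ and $q_K$ are those of $M_0$.
\item Column $u_e$ is $M_0\mathbf e_{u_e}+\mu\mathbf f_e$ for a generic scalar $\mu$.
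\item Columns $w_e$ and $w'_e$ are generic vectors.
\end{itemize}
In both $L$ and $QL$, the support of every column is exactly the child set of its vertex. For $1\le\ell\le\gm$, put $M_\ell=\epsilon L$ and $M'_\ell=\epsilon QL$. For small $\epsilon>0$ both models are stable and compatible with $\Gs$, and with Gaussian noise they have the same distribution. At every lag, the effect of $X$ on $Y$ is nonzero in the first model. By \eqref{eq:third}, it is one third as large in the second. \qed

\end{document}
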